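\documentclass[runningheads,11pt]{llncs}
\usepackage{amsmath,amssymb,booktabs,geometry}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\USW}{\mathrm{USW}}
\newcommand{\ESW}{\mathrm{ESW}}

\begin{document}

\title{Short Proofs for Welfare Maximization under Quantile Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aziz, Narang and Suzuki studied the complexity of maximizing utilitarian and egalitarian welfare when agents value a bundle of goods by a quantile of its item values. We give short proofs of their classification, for both balanced and unconstrained allocations. The proofs rest on one quantity: the largest bundle size for which a given number of good items suffices. This also settles the cases they left open. For unconstrained allocations and a common quantile $\tau$, egalitarian welfare can be maximized in polynomial time if $\tau=1$ or $\tau=j/(j+2)$ for an integer $j\ge0$, and the problem is NP-hard otherwise. Under identical valuations, utilitarian welfare can be maximized in polynomial time. Two of the original hardness statements fail for certain quantiles, under their own complexity assumptions, and we prove corrected versions.
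\end{abstract}

\section{Introduction}

When indivisible items are allocated, an agent need not judge her bundle by its total value. A reviewer may rate her assignment by its dullest paper, by a typical one, or by the best one. Receiving one more item can then make her either better or worse off.

\paragraph{Quantile Valuations.}
Aziz, Narang and Suzuki~\cite{ANS} model such an agent by a number $\tau\in[0,1]$: a bundle is worth the $\tau$-quantile of its item values. Their main result is a complexity classification \cite[Table~1, Theorems~1--9]{ANS}. It covers utilitarian social welfare (USW) and egalitarian social welfare (ESW), with and without the requirement that bundle sizes be balanced.

\paragraph{Rank and Capacity.}
Much of the work in~\cite{ANS} goes into evaluating ceilings, one range of quantiles at a time. Most of this can be avoided. Let the \emph{rank} $r(s)$ be the number of good items needed to make a bundle of size $s$ good. Let the \emph{capacity} $c(a)$ be the largest size for which $a$ good items suffice. The balanced ESW algorithm needs only that $r$ grows in steps of $0$ or $1$. The unconstrained USW hardness proof needs only that $c$ is finite and strictly increasing. These two proofs, the longest in~\cite{ANS}, now take a few paragraphs each.

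\subsection{Our Results}

We reprove the whole classification, subject to the two corrections below, and use no result of~\cite{ANS}. Table~\ref{tab} lists the results for $n$ agents and $m$ items. Theorems~1--7 carry the same numbers as their counterparts in~\cite{ANS}.

\begin{table}[t]
\centering
\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Balanced & USW & no $\frac{(1-\tau)m}{(4+\epsilon)n}$-approximation, for $\tau<1$ and large $m/n$ & Th.~\ref{t1}\\
 & & $\min(\lceil m/n\rceil+1,n)$-approximation$^\dagger$ & Th.~\ref{t2}\\
 & ESW & in P$^\dagger$ & Th.~\ref{t3}\\
\midrule
Unconstrained & USW & NP-hard for every $\tau<1$ & Th.~\ref{t4}\\
 & & $\frac{n}{n-1}$-approximation$^\dagger$ & Th.~\ref{t5}\\
 & ESW & in P for $\tau=1$ and $\tau=\frac{j}{j+2}$, $j=0,1,2,\dots$ & Th.~\ref{t6}\\
 & & NP-hard to approximate for every other $\tau$ & Th.~\ref{t7}\\
\midrule
Identical valuations & both & in P, balanced or unconstrained & Th.~\ref{t8}\\
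\bottomrule
\end{tabular}
\medskip
\caption{Agents share one quantile $\tau$, except in the rows marked $\dagger$, where quantiles may differ. The first row assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}
\label{tab}
\end{table}

\paragraph{Utilitarian Welfare.}
The original proof of Theorem~\ref{t4} introduces buffer items, sets three parameters in five regimes of $\tau$, and verifies three claims about them. Ours has no buffer items and no cases. For Theorems~\ref{t1}, \ref{t2} and~\ref{t5} we keep the ideas of~\cite{ANS} and condense the arguments.

\paragraph{Egalitarian Welfare.}
For balanced allocations, one perfect matching test replaces a split of the agents into two classes and two flow networks, one of them with lower bounds. For unconstrained allocations with a common quantile, one algorithm replaces two, and one reduction replaces the separate reductions for three ranges. Together they cover every $\tau\in[0,1]$.

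\paragraph{Identical Valuations.}
A sorting argument replaces the exchange arguments of \cite[Theorems~8 and~9]{ANS}. It also solves unconstrained USW, which was left open there.

\paragraph{Two corrections.}
We do not prove the following two claims as printed, because they are false under the complexity assumptions that they make.
\begin{enumerate}
\item Theorem~1 of~\cite{ANS} states the hardness factor $\frac{m}{(12+\epsilon)n}$ for $\tau\in[0,1)$. Our Theorem~\ref{t1} implies this for each $\tau\le2/3$, and hence also when $\tau$ is part of the input. For fixed $\tau>2/3$ and fixed large $m/n$, that factor can be beaten when $\epsilon$ is small (Remark~\ref{r1}).
\item Theorem~7 of~\cite{ANS} states hardness for $\tau\in(0,\frac14]\cup(\frac38,\frac25]\cup(\frac59,\frac35]$. Our Theorem~\ref{t7} covers all these values except $\tau=\frac35$, where the problem is in P (Remark~\ref{r2}).
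\end{enumerate}

\subsection{Related Work}

\paragraph{Quantile valuations.}
We know of no proofs of these results other than those of~\cite{ANS}, and we borrow a good deal from that paper. It introduced the reduction of ESW to thresholds, the greedy and scapegoat algorithms, and the graph that we use in Theorem~\ref{t6} (there for $\tau=1/3$). The general form of the reductions, with set agents and with prize, private and dummy items, is also theirs. Our Observation~\ref{o1} restates their Observations~3 and~6. What we add is to choose the parameters and to compare allocations directly in terms of $r$ and $c$.

\paragraph{Matchings and factors.}
Copying a vertex to encode its degree is a classical device~\cite{Tutte}. When $n$ divides $m$, Theorem~\ref{t3} is just this device, which we recall from an earlier version of~\cite{ANS}; our blanks handle unequal sizes. The boundary between Theorems~\ref{t6} and~\ref{t7} resembles the one for general factors, which is tractable when the permitted degrees have gaps of length at most one~\cite{Cor}. We do not use that result. Our algorithms need only bipartite matching and Edmonds's algorithm~\cite{Edm}.

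\paragraph{Packing problems.}
We reduce from the same two problems as~\cite{ANS}: exact cover by 3-sets~\cite{GJ} and $k$-dimensional matching. Lee, Svensson and Thiery~\cite{LST} proved an inapproximability factor linear in $k$ for the latter, and a recent preprint of Hajiaghayi and Mittal~\cite{HM} determines the constant. Theorem~\ref{t2} adapts the standard analysis of greedy set packing.

\section{Model}

There is a set $N$ of $n$ agents and a set $M$ of $m$ items. Agent $i$ has item values $v_i(g)\ge0$ and a quantile $\tau_i\in[0,1]$. Quantiles are \emph{heterogeneous} if they may differ; for a common quantile we drop the index $i$. Numbers in the input are rational.

\begin{definition}[Quantile Valuations]
For a nonempty bundle $B\subseteq M$, the value $v_i(B)$ is the $\max(1,\lceil\tau_i|B|\rceil)$-th smallest of the values $v_i(g)$, $g\in B$. We set $v_i(\varnothing)=0$.
\end{definition}

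\paragraph{Allocations.}
An allocation $A=(A_i)_{i\in N}$ partitions all of $M$. It is \emph{balanced} if every bundle has size $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. We write
\[
\USW(A)=\sum_i v_i(A_i),\qquad \ESW(A)=\min_i v_i(A_i).
\]
An $\alpha$-approximation attains at least $1/\alpha$ times the optimum. In the balanced problems, the optimum is taken over balanced allocations.

A nonempty bundle has the value of one of its items. So $\USW(A)$ is at most the maximum weight $w^*$ of a matching between agents and items, with weights $v_i(g)$. If $m<n$, a maximum weight matching that covers $M$ is a balanced allocation attaining $w^*$, and every allocation has ESW $0$. We therefore assume $m\ge n$.

\paragraph{Rank and Capacity.}
Counted from the top, $v_i(B)$ is the $r_i(|B|)$-th largest value in $B$, where
\[
r_i(s)=s+1-\max(1,\lceil\tau_i s\rceil).
\]
Thus $r_i(0)=0$, $r_i(1)=1$, and $r_i$ grows in steps of $0$ or $1$. Explicitly, $r_i(s)=s$ if $\tau_i=0$, and otherwise $r_i(s)=\lfloor(1-\tau_i)s\rfloor+1$ for $s\ge1$. Define $c_i(a)=\sup\{s:r_i(s)\le a\}$. For $a\ge1$ this gives
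\begin{equation}\label{cap}
c_i(a)=\begin{cases}
a&\text{if }\tau_i=0,\\
\lceil a/(1-\tau_i)\rceil-1&\text{if }0<\tau_i<1,\\
\infty&\text{if }\tau_i=1.
\end{cases}
\end{equation}
In every case $c_i(a)\ge a$. If $\tau_i<1$, then $c_i$ is finite and strictly increasing. The next observation is immediate from the definitions.

\begin{observation}\label{o1}
If a nonempty bundle $B$ has exactly $a$ items worth at least $\nu$ to agent $i$, then
\[
v_i(B)\ge\nu\iff r_i(|B|)\le a\iff |B|\le c_i(a).
\]
\end{observation}

Given targets $\nu_i>0$, call $(W_i)_{i\in N}$ a family of \emph{cores} if the sets $W_i\subseteq M$ are nonempty and pairwise disjoint, and $v_i(g)\ge\nu_i$ for all $g\in W_i$. Its \emph{total capacity} is $\sum_i c_i(|W_i|)$.

\begin{observation}\label{o2}
Some allocation has $v_i(A_i)\ge\nu_i$ for all $i$ if and only if some family of cores has total capacity at least $m$.
\end{observation}

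\begin{proof}
Given the allocation, take $W_i=\{g\in A_i:v_i(g)\ge\nu_i\}$ and sum the inequalities $|A_i|\le c_i(|W_i|)$. Given the cores, start from $A_i=W_i$ and hand out the other items in any way that keeps $|A_i|\le c_i(|W_i|)$. Observation~\ref{o1} shows that the targets are met.\qed
\end{proof}

\paragraph{Thresholds.}
A positive ESW equals one of the at most $mn$ item values. To maximize ESW it is therefore enough, for each such value $\nu>0$, to find an allocation with ESW at least $\nu$ whenever one exists. With $\nu$ fixed, we say that $i$ \emph{likes} $g$ if $v_i(g)\ge\nu$.

In the reductions below, all unspecified values are $0$. A \emph{dummy} is an item worth $0$ to everyone.

\section{Balanced Allocations}

Throughout this section, $K=\lceil m/n\rceil$. A balanced allocation has exactly $nK-m$ bundles of size $K-1$, and its other bundles have size $K$.

\subsection{Utilitarian Social Welfare}

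\subsubsection{Hardness of Approximation.}
The $k$-dimensional matching problem asks for a largest family of disjoint edges in a $k$-partite $k$-uniform hypergraph. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\epsilon>0$ and every sufficiently large $k$ it has no polynomial-time $\frac{k}{4+\epsilon}$-approximation \cite[Theorem~1.5]{HM}. The earlier bound \cite[Theorem~1.1]{LST}, used in~\cite{ANS}, has $12$ in place of $4$ and yields the next theorem with that constant.

\begin{theorem}\label{t1}
Fix a common quantile $\tau\in[0,1)$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large integer $s$, balanced USW has no polynomial-time $\frac{(1-\tau)s}{4+\epsilon}$-approximation on instances with $m=sn\le n^2$.
\end{theorem}

\begin{proof}
Let $k=r(s)$, so that $(1-\tau)s\le k\le s$. Take a $k$-dimensional matching instance with edges $H_1,\dots,H_n$. We may assume $n\ge s$, since smaller instances can be solved by enumeration. The items are the at most $kn$ vertices of these edges, with dummies added until $m=sn$. Agent $i$ values the vertices of $H_i$ at $1$.

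By Observation~\ref{o1}, a bundle of size $s$ is worth $1$ to agent $i$ exactly when it contains $H_i$. So a balanced allocation with USW $\ell$ gives $\ell$ disjoint edges. Conversely, $\ell$ disjoint edges extend to a balanced allocation with USW at least $\ell$. The reduction thus preserves approximation ratios, and $k\ge(1-\tau)s$ gives the bound.\qed
\end{proof}

\begin{remark}\label{r1}
The factor $1-\tau$ is necessary. Fix $s$, and let $m=sn$ and $k=r(s)$. For each agent $i$ and each $k$-set $W\subseteq M$, give the set $\{i\}\cup W$ the weight $\min_{g\in W}v_i(g)$. A packing of these sets extends to a balanced allocation whose USW is at least its weight. Conversely, the best $k$ items of each bundle of a balanced allocation give a packing whose weight is the USW.

For fixed $k$, weighted $(k+1)$-set packing has a polynomial-time approximation with ratio $(\frac14+o(1))k$ as $k\to\infty$ \cite[Theorem~1.1]{HM}. For $\tau<1$ this ratio is $(\frac14+o(1))(1-\tau)s$. If $\tau>2/3$, it is below $s/(12+\epsilon)$ for small $\epsilon$ and large $s$.
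\end{remark}

\subsubsection{Near-Optimal Algorithm.}
Let $s_1\le\dots\le s_n$ be the bundle sizes of a balanced allocation. The greedy algorithm has $n$ rounds. In round $t$, each unserved agent $i$ bids the value of her $r_i(s_t)$-th best unreserved item. The highest bidder is served: she is assigned the size $s_t$ and reserves her $r_i(s_t)$ best unreserved items. Since $r_i(s_t)\le s_t$, the items never run out. At the end, the unreserved items fill the bundles to their assigned sizes.

\begin{theorem}\label{t2}
Under heterogeneous quantiles, the greedy algorithm is a polynomial-time $\min(K+1,n)$-approximation for balanced USW.
\end{theorem}

\begin{proof}
Let $y_t$ be the winning bid in round $t$. By Observation~\ref{o1}, the output has USW at least $\sum_t y_t$. Let $A^*$ be optimal, let $x_1\ge\dots\ge x_n$ be the agents' values in $A^*$, and put $x_j=0$ for $j>n$.

In round $t$, agent $i$ bids at least $v_i(A_i^*)$ unless she has been served, or an item of $A_i^*$ is reserved, or $|A_i^*|<s_t$. Counting these three exceptions in turn, they affect at most
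\[
(t-1)+\sum_{u<t}s_u+\sum_{u<t}(K-s_u)=(K+1)(t-1)
\]
agents. Hence $y_t\ge x_{(K+1)(t-1)+1}$. Cutting the sequence $(x_j)$ into blocks of length $K+1$ gives $\USW(A^*)\le(K+1)\sum_t y_t$. Also $\USW(A^*)\le nx_1\le ny_1$.\qed
\end{proof}

\subsection{Egalitarian Social Welfare}

Here one must decide which agents receive the smaller bundles. We leave that decision to a matching.

\begin{theorem}\label{t3}
Under heterogeneous quantiles, a balanced allocation of maximum ESW can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix a threshold $\nu$. Give each agent $i$ slots numbered $1,\dots,K$, and call her slot $j$ \emph{strict} if $r_i(j)>r_i(j-1)$. Exactly $r_i(s)$ of her first $s$ slots are strict. So Observation~\ref{o1} says that a nonempty bundle $B$ with $|B|\le K$ has $v_i(B)\ge\nu$ if and only if it can be placed in her first $|B|$ slots with a liked item in every strict slot.

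Add $nK-m$ \emph{blanks}, and form a bipartite graph with the $nK$ slots on one side and the items and blanks on the other. A strict slot is adjacent to the items that its owner likes, and any other slot is adjacent to all items. In addition, the last slot of each agent is adjacent to all blanks.

A perfect matching fills the first $K-1$ or $K$ slots of each agent with items, so it gives a balanced allocation with ESW at least $\nu$. Conversely, placing the bundles of such an allocation leaves exactly $nK-m$ last slots for the blanks. It therefore suffices to search for a perfect matching.\qed
\end{proof}

\section{Unconstrained Allocations}

Both reductions in this section are from exact cover by 3-sets (X3C), which is NP-complete~\cite{GJ}. Its input is a list of triples $S_1,\dots,S_n$ in a universe of $3t$ elements, where $n\ge t$. The question is whether $t$ of the triples are pairwise disjoint.

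\subsection{Utilitarian Social Welfare}

\subsubsection{Intractability.}
We make the number of items equal to the total capacity of the intended solution. Any other solution then lacks room for them.

\begin{theorem}\label{t4}
For every fixed common quantile $\tau\in[0,1)$, maximizing USW is NP-hard, even with item values in $\{0,1,2\}$. For rational $\tau<1$ the decision problem is NP-complete.
\end{theorem}

\begin{proof}
For membership in NP, an allocation is a certificate. Given an X3C instance, create an agent for each triple and an item for each element. Agent $i$ values the elements of $S_i$ at $1$. Add $n-t$ \emph{prizes}, worth $2$ to everyone. Since $c(a)\ge a$, we can then add dummies until
\[
m=(n-t)\,c(1)+t\,c(3).
\]
We show that USW at least $2(n-t)+t$ is attainable exactly when there is an exact cover.

Given an exact cover, give each agent $i$ in it the core $S_i$ and the target $1$. Give each other agent one prize as her core and the target $2$. The total capacity is $m$, so Observation~\ref{o2} applies.

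Conversely, suppose $\USW(A)\ge2(n-t)+t$. An agent without a prize has value at most $1$. So $n-t$ agents have one prize each and value $2$, and the other $t$ agents have no prize and value $1$. By Observation~\ref{o1}, the former have $|A_i|\le c(1)$ and the latter have
\[
|A_i|\le c(|A_i\cap S_i|)\le c(3).
\]
The sizes sum to $m$, so equality holds throughout. As $c$ is strictly increasing, each of the latter $t$ agents holds all of her triple. These $t$ triples are therefore disjoint.\qed
\end{proof}

\subsubsection{Near Exact Algorithm.}
The scapegoat algorithm of~\cite{ANS} computes $n$ matchings. One is enough.

\begin{theorem}\label{t5}
Under heterogeneous quantiles and for $n\ge2$, USW has a polynomial-time $\frac{n}{n-1}$-approximation.
\end{theorem}

\begin{proof}
Take a matching of maximum weight $w^*$ that covers all agents. Give each agent her matched item, and give all remaining items to an agent whose edge is lightest. The other agents together obtain at least $(1-\frac1n)w^*$, and no allocation exceeds $w^*$.\qed
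\end{proof}

\subsection{Egalitarian Social Welfare}

Agents now share a quantile $\tau$. For $\tau<1$ put $\lambda=1/(1-\tau)$. The complexity depends on whether $2\lambda$ is an integer, that is, on whether $\tau=j/(j+2)$ for an integer $j\ge0$. These values include $0$, $1/3$ and every $t/(t+1)$.

\subsubsection{Exact Algorithm.}

\begin{theorem}\label{t6}
If the common quantile is $1$, or is $j/(j+2)$ for an integer $j\ge0$, then an allocation of maximum ESW can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix a threshold $\nu$ as everyone's target. By Observation~\ref{o2}, it suffices to find cores of maximum total capacity, if any cores exist. For $0<\tau<1$ we have $\lambda=1+j/2$, so~\eqref{cap} reads
\[
c(a)=\lfloor\lambda\rfloor\,a+(j\bmod2)\,\lceil a/2\rceil-1.
\]
It is thus enough to maximize $\sum_i|W_i|$ and $\sum_i\lceil|W_i|/2\rceil$ simultaneously. This is also enough for $\tau=0$, where $c(a)=a$, and for $\tau=1$, where $c(a)=\infty$.

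Let $L$ be the set of items that someone likes. Let $G$ be the graph on $N\cup L$ that is the union of $n$ cliques, the $i$-th consisting of agent $i$ and the items she likes. For any family of cores, the sets $\{i\}\cup W_i$ are disjoint cliques of $G$. They contain a matching of size $\sum_i\lceil|W_i|/2\rceil$ that covers $N$.

If no matching of agents to liked items covers $N$, there are no cores. Otherwise, enlarge such a matching along augmenting paths to a maximum matching $\mu$ of $G$~\cite{Edm}. Augmenting never uncovers a vertex, so $\mu$ covers $N$. Every family of cores satisfies
\[
\sum_i|W_i|\le|L|\qquad\text{and}\qquad\sum_i\lceil|W_i|/2\rceil\le|\mu|.
\]
To attain both bounds, assign each edge of $\mu$ to an agent whose clique contains it, and put the items of that edge in her core. Put each remaining item of $L$ in the core of an agent who likes it. The cores are nonempty because $\mu$ covers $N$, and they partition $L$. An agent who is assigned $b$ edges receives at least $2b-1$ items, so $\lceil|W_i|/2\rceil\ge b$. Hence the second bound is attained too.\qed
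\end{proof}

\subsubsection{Intractability.}
For every other quantile, we find a point at which three more liked items add more capacity per item than one or two do.

\begin{theorem}\label{t7}
Fix a common quantile $\tau\in(0,1)$ that is not of the form $j/(j+2)$ with $j$ an integer. With item values in $\{0,1\}$, it is NP-hard to decide whether the maximum ESW is $0$ or $1$. In particular, ESW is NP-hard to approximate within any factor.
\end{theorem}

\begin{proof}
By~\eqref{cap}, the increments $\delta(a)=c(a+1)-c(a)$, $a\ge1$, lie in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. Some $p\ge1$ has $\delta(p)<\delta(p+2)$. Otherwise $\delta$ would be non-increasing, and hence eventually constant, along the even integers and along the odd integers. Then $c(a+2)-c(a)$ would eventually be a constant integer. Since $c(a)/a\to\lambda$, that integer would be $2\lambda$, contrary to the assumption on $\tau$.

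Fix such a $p$, which depends only on $\tau$. Let $\Delta$ be the average of $\delta(p)$, $\delta(p+1)$ and $\delta(p+2)$. As $\delta$ takes only two values, $0<\delta(p)<\Delta<\delta(p+2)$. Hence for $e\in\{0,1,2,3\}$,
\begin{equation}\label{chord}
c(p+e)\le c(p)+e\Delta,\qquad\text{with equality exactly when }e\in\{0,3\}.
\end{equation}

Given an X3C instance, create an agent for each triple and an item for each element. Agent $i$ has value $1$ for the elements of $S_i$ and for $p$ private items of her own. Since $c(a)\ge a$, we can add dummies until
\[
m=(n-t)\,c(p)+t\,c(p+3)=n\,c(p)+3t\Delta.
\]

Given an exact cover, let each agent's core consist of her private items, together with her triple if it is in the cover. The total capacity is $m$, so ESW $1$ is attainable by Observation~\ref{o2}.

Conversely, if ESW $1$ is attainable, take cores of total capacity at least $m$ and let $e_i=|W_i\cap S_i|$. Then $|W_i|\le p+e_i$ and $\sum_i e_i\le3t$, so
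\[
m\le\sum_i c(p+e_i)\le n\,c(p)+\Delta\sum_i e_i\le m.
\]
Equality forces $\sum_i e_i=3t$ and, by~\eqref{chord}, $e_i\in\{0,3\}$ for all $i$. So $t$ of the cores contain their agents' triples, and these triples form an exact cover.\qed
\end{proof}

\begin{remark}\label{r2}
The quantile $3/5$ is the case $j=3$ of Theorem~\ref{t6}. The reduction in~\cite{ANS} for $\tau\in(\frac59,\frac35]$ assumes that three liked items can offset at most three other items. For $\tau\in(\frac47,\frac35]$ we have $c(3)=7$, so they can offset four.
\end{remark}

\section{Identical Valuations}

Suppose that all agents have the same item values and the same quantile. Then only the bundle sizes need to be chosen.

\begin{theorem}\label{t8}
Under identical valuations, USW and ESW can each be maximized in polynomial time, over balanced allocations and over all allocations. In the balanced case the greedy algorithm is optimal for both.
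\end{theorem}

\begin{proof}
We may ignore allocations with an empty bundle. Indeed, as $m\ge n$, its owner can take the worst item from a bundle with at least two items, and nobody loses because $r$ is non-decreasing.

Sort the item values as $u_1\ge\dots\ge u_m$. For a sequence of positive sizes $s_1,\dots,s_n$ with sum $m$, put $R_j=r(s_1)+\dots+r(s_j)$. Suppose that an allocation has these sizes when its bundles are listed from most to least valuable. Its first $j$ bundles contain at least $R_j$ items worth at least $v(A_j)$, so $v(A_j)\le u_{R_j}$. Conversely, for any such sequence, give agent $j$ the items in positions $R_{j-1}+1,\dots,R_j$, and fill her bundle to size $s_j$ with items in positions beyond $R_n$. Then $v(A_j)\ge u_{R_j}$ for all $j$.

It remains to maximize $\sum_j u_{R_j}$ or $\min_j u_{R_j}$ over the permitted size sequences. Dynamic programming over the $O(nm^2)$ states $(j,\ s_1+\dots+s_j,\ R_j)$ does this. In the balanced case, listing the smaller sizes first minimizes every $R_j$ at once, and the resulting values $u_{R_j}$ are the winning bids of the greedy algorithm.\qed
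\end{proof}

\section{Conclusions and Future Work}

Rank and capacity replace the case analyses of~\cite{ANS} by matching and counting arguments. They also give the exact boundary of tractability for unconstrained ESW with a common quantile. A natural next question is which sets of quantiles keep that problem tractable when each agent may choose her quantile from the set.

\end{document}
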